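\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Adj}{Adj}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{An elementary proof of the approximate and exact controllability criteria for linear one-dimensional hyperbolic systems coupled at the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
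This paper gives a short proof of the frequency-domain controllability criteria of Chitour, Fueyo, Mazanti, and Sigalotti for linear one-dimensional hyperbolic systems in diagonal form, coupled and controlled only at the boundary, in any time at least equal to the sum of the travel times. The criterion for approximate controllability in $L^q$, $1\le q<\infty$, follows from Liouville's theorem. The criterion for exact controllability follows from a three-interval inequality, obtained by expanding a smooth periodic function in Fourier series. Neither realization theory nor a corona theorem is needed, and the second criterion, originally stated in $L^1$, is proved in $L^q$ for all $1\le q\le\infty$.

\bigskip

\noindent Keywords: hyperbolic systems, boundary control, difference equations, Hautus test, observability, three-interval inequality.
\end{abstract}

\section{Introduction}

Transport equations coupled through their boundary values describe propagation in networks of pipes, roads, or transmission lines (see, e.g., \cite{BC}). We study the controllability of the system
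\begin{equation}\label{eq:hyp}
\left\{
\begin{aligned}
&\partial_tR(t,x)+\Lambda(x)\partial_xR(t,x)+D(x)R(t,x)=0, && t>0,\ x\in(0,1),\\
&\begin{pmatrix}R^+(t,0)\\ R^-(t,1)\end{pmatrix}
=M\begin{pmatrix}R^+(t,1)\\ R^-(t,0)\end{pmatrix}+Bu(t), && t>0.
\end{aligned}
\right.
\end{equation}
Here $R(t,x)\in\R^n$ is the state, $u(t)\in\R^m$ is the control, $\Lambda(x)$ and $D(x)$ are diagonal, and $M$ and $B$ are constant real matrices. The components in $R^+$ travel to the right and those in $R^-$ to the left. Integration along characteristics turns \eqref{eq:hyp} into the difference equation
\begin{equation}\label{eq:diff}
y(t)=K\begin{pmatrix}y_1(t-\tau_1)\\ \vdots\\ y_n(t-\tau_n)\end{pmatrix}+Bu(t),\qquad t>0,
\end{equation}
where $\tau_j$ is the travel time of the $j$th component and $K$ is a constant matrix. Set
\begin{equation}\label{eq:H}
T_*=\tau_1+\dots+\tau_n,\qquad H(p)=\diag(e^{p\tau_1},\dots,e^{p\tau_n})-K,\quad p\in\CC.
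\end{equation}

Chitour, Fueyo, Mazanti, and Sigalotti \cite[Theorems~5.1 and~5.2]{CFMS} characterized the controllability of \eqref{eq:hyp} in time $T_*$ by two Hautus tests. Approximate controllability in $L^q$, $1\le q<\infty$, holds if and only if $[K,B]$ and all the matrices $[H(p),B]$ have rank $n$. Exact controllability in $L^1$ holds if and only if $[Z,B]$ has rank $n$ for every $Z$ in the closure of $H(\CC)$.

The two tests are different. Take, for instance,
\[
K=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad \tau_1=1,\qquad \tau_2\notin\mathbb Q.
\]
The diagonal entries $e^p-1$ and $e^{p\tau_2}+1$ of $H(p)$ have no common zero, so the first test is passed. They tend to zero together along a sequence in $2\pi i\Z$, so the second one fails.

The proofs in \cite{CFMS} go through realization theory. The first criterion is deduced from Yamamoto's characterization of quasi-reachability \cite[Corollary~4.10]{Yam}. For the second one, exact controllability is shown to be equivalent to a matrix B\'ezout identity in an algebra of Radon measures. This identity is reduced to a scalar one, which is solved by the corona theorem of Fueyo and Chitour \cite[Theorem~4.2]{FC}. That theorem rests in turn on the construction of a quotient Banach algebra, on Gelfand theory, and on Kronecker's approximation theorem. Finally, the time $T_*$ comes from a combinatorial representation formula for the solutions. The method was introduced for general difference equations in \cite{CFMS0}. Fueyo \cite{Fueyo} later extended it and shortened the bound on the time, within the same framework. We know of no proof of the two criteria that avoids this framework.

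The purpose of this paper is to prove both criteria directly. We cut off a solution $w$ of the adjoint of \eqref{eq:diff} and take its Laplace transform. If $B^Tw=0$, the first test forces the transform of $w$ to be entire and bounded, hence zero. Under the second test, we cut off $w$ at two distant times $s\pm L$ and find that its norm $N(s)$ on $(s,s+1)$ satisfies
\[
3N(s)\le e^{\sigma L}N(s-L)+e^{-\sigma L}N(s+L)+C\|B^Tw\|_{(s-L,s+L)}
\]
for all $\sigma$ in a prescribed bounded interval. When the last term is negligible, this says that the ratio $N(s+L)/N(s)$ at least doubles each time $s$ increases by $L$. That is impossible, since the equation bounds this ratio. The argument does not depend on the exponent, so it gives the exact controllability criterion for all $q\in[1,\infty]$. The case $1<q<\infty$ is stated as a conjecture in \cite{CFMS}. We regard it as a by-product, since a B\'ezout identity was already known to give exact controllability for every finite $q$ \cite[Proposition~5.2]{Fueyo}.

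Several ingredients have precedents. The reduction to \eqref{eq:diff} and the dual formulation of controllability are those of \cite[Section~3]{CFMS}. Our bound on the time is the dual form of the determinant argument in \cite[Lemma~3.16 and Theorem~4.1]{CFMS} and \cite[Theorem~4.1]{Fueyo}. Entire Laplace transforms are a classical tool for delay equations, as in Henry's work on small solutions \cite{Henry}. For unitary groups, Burq and Zworski \cite{BZ} and Miller \cite{Miller} pass from resolvent estimates to observability by a cutoff in time and a Fourier transform. Convexity and three-interval arguments for evolution equations appear in the work of Agmon and Nirenberg \cite{AN} and of Simon \cite{Simon}. No result from any of these papers is used below.

Section~\ref{sec:notation} fixes the notation and lists the textbook facts that we need. Section~\ref{sec:problems} defines solutions and restates controllability in terms of the adjoint equation. Section~\ref{sec:time} shows that nothing is gained by observing after time $T_*$. The criteria are stated and proved in Section~\ref{sec:criteria}.

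\section{Notation}\label{sec:notation}

We write $\N=\{0,1,\dots\}$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and $x\cdot y=x^Ty$. For a matrix $A$, the symbols $A^T$, $A^*$, and $\Adj A$ stand for its transpose, conjugate transpose, and adjugate. The matrix $[A,B]$ is formed by the columns of $A$ followed by those of $B$.

The norm of $L^q(I)$ is $\|\cdot\|_{I,q}$, the conjugate exponent of $q$ is $q'$, and $\one_I$ is the indicator function of $I$. Relations between measurable functions hold almost everywhere, and functions of time are extended by zero outside their interval of definition. We set $\widehat f(p)=\int_\R e^{-pt}f(t)\,dt$ when this integral converges absolutely. The constant $C$ may change from line to line.

Let $A$ be a bounded operator between Banach spaces and let $A'$ be its dual. Then $A$ has dense range if and only if $A'$ is injective, $A$ is onto if and only if $A'$ is bounded below, and $A'$ is onto if and only if $A$ is bounded below \cite[Corollary~2.18, Theorems~2.20 and~2.21]{Brezis}. We also use the maximum modulus principle, Liouville's theorem, the injectivity of the Fourier transform on $L^1(\R)$, and the Fourier expansion of smooth periodic functions.

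\section{Controllability problems and their duals}\label{sec:problems}

Our assumptions are those of \cite{CFMS}. We have $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ and $D=\diag(d_1,\dots,d_n)$, with real entries such that $\lambda_j,1/\lambda_j\in L^\infty(0,1)$ and $d_j\in L^1(0,1)$. For some $\tilde n\in\{0,\dots,n\}$, the speed $\lambda_j$ is positive if $j\le\tilde n$ and negative if $j>\tilde n$. Accordingly, $R^+=(R_j)_{j\le\tilde n}$ and $R^-=(R_j)_{j>\tilde n}$.

\subsection{Reduction to a difference equation}

Let $x_j=0$ for $j\le\tilde n$ and $x_j=1$ for $j>\tilde n$, and define
\[
\psi_j(x)=\int_{x_j}^x\frac{d\xi}{\lambda_j(\xi)},\qquad
\beta_j(x)=\int_{x_j}^x\frac{d_j(\xi)}{\lambda_j(\xi)}\,d\xi .
\]
As in \cite[Definition~3.1]{CFMS}, a \emph{solution} of \eqref{eq:hyp} on $[0,T]$ is a function $R$ that satisfies the boundary condition and for which $e^{\beta_j(x)}R_j(t,x)$ is constant along each characteristic curve $t-\psi_j(x)=\mathrm{const}$. The last requirement means that
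\begin{equation}\label{eq:Ry}
R_j(t,x)=e^{-\beta_j(x)}y_j(t-\psi_j(x))
\end{equation}
for some function $y_j$ on $[-\tau_j,T]$, where $\tau_j=\int_0^1dx/|\lambda_j(x)|$. The boundary condition is then exactly \eqref{eq:diff}, with
\[
K=M\diag(e^{-\zeta_1},\dots,e^{-\zeta_n}),\qquad \zeta_j=\int_0^1\frac{d_j(x)}{|\lambda_j(x)|}\,dx .
\]

For $q\in[1,\infty]$, let $\Sigma^q=\prod_{j=1}^nL^q(0,\tau_j)$. The state $y_{[t]}$ of \eqref{eq:diff} at time $t$ has components $s\mapsto y_j(t-s)$, $s\in(0,\tau_j)$. Since $\beta_j$ is bounded and $\psi_j$ is a bi-Lipschitz map of $[0,1]$ onto $[0,\tau_j]$, formula \eqref{eq:Ry} defines an isomorphism $y_{[t]}\mapsto R(t,\cdot)$ of $\Sigma^q$ onto $L^q((0,1),\R^n)$, which does not depend on $t$. We may therefore work with \eqref{eq:diff}.

A change of the time unit in \eqref{eq:diff} only rescales $T$, the delays, and the variable $p$ in \eqref{eq:H}. We thus assume from now on that
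\[
\max_j\tau_j=1,
\]
and we give $\Sigma^q$ the norm $\|\cdot\|_{(0,1),q}$. We also write $\tau=(\tau_1,\dots,\tau_n)$ and $\tau_{\min}=\min_j\tau_j$.

\subsection{The method of steps and the adjoint equation}

The following estimate takes the place of a representation formula for solutions.

\begin{lemma}\label{lem:steps}
Let $q\in[1,\infty]$, $A\ge0$, $T,\theta>0$, and $\theta_1,\dots,\theta_k\in(0,\theta]$. There exists $C>0$ such that, whenever $f,g\ge0$ are measurable and
\[
f(t)\le g(t)+A\sum_{j=1}^kf(t-\theta_j),\qquad t\in(0,T),
\]
one has $\|f\|_{(0,T),q}\le C\big(\|f\|_{(-\theta,0),q}+\|g\|_{(0,T),q}\big)$.
\end{lemma}

\begin{proof}
Let $\eta$ be the sum in parentheses, $\delta=\min_j\theta_j$, and $F(s)=\|f\|_{(-\theta,s),q}$. Then $F(s)\le\eta$ for $-\theta\le s\le0$, and $F(s)\le\eta+kAF(s-\delta)$ for $0<s\le T$. It suffices to iterate $\lceil T/\delta\rceil$ times.
\end{proof}

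Equation \eqref{eq:diff} determines $y$ from $y_{[0]}$ and $u$ on successive intervals of length $\tau_{\min}$. By Lemma~\ref{lem:steps}, the map $(y_{[0]},u)\mapsto y_{[T]}$ is bounded from $\Sigma^q\times L^q((0,T),\R^m)$ to $\Sigma^q$.

\begin{definition}
Given $q\in[1,\infty]$, an \emph{adjoint trajectory} is a function $w\in L^{q'}_{\rm loc}([0,\infty),\CC^n)$ such that
\begin{equation}\label{eq:adj}
w_j(t+\tau_j)=(K^Tw(t))_j,\qquad t>0,\quad j=1,\dots,n.
\end{equation}
Its \emph{initial state} is $w^0=(\one_{(0,\tau_j)}w_j)_{j=1}^n$ and its \emph{output} is $h=B^Tw$.
\end{definition}

Equivalently, $w_j(t)=w_j^0(t)+(K^Tw(t-\tau_j))_j$ for $t>0$. Hence every $w^0\in\Sigma^{q'}$, real or complex, is the initial state of a unique adjoint trajectory. Lemma~\ref{lem:steps} shows that $w^0\mapsto h|_{(0,T)}$ is bounded for the $L^{q'}$ norms.

\subsection{Controllability and observability}

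\begin{definition}
Let $T>0$ and $q\in[1,\infty]$. System \eqref{eq:hyp} is \emph{$L^q$-approximately} (respectively, \emph{$L^q$-exactly}) \emph{controllable in time $T$} if, for every initial state in $L^q((0,1),\R^n)$, the set of final states $R(T,\cdot)$ produced by the controls $u\in L^q((0,T),\R^m)$ is dense in (respectively, equal to) $L^q((0,1),\R^n)$.
\end{definition}

\begin{proposition}\label{prop:dual}
Let $T>0$ and $q\in[1,\infty]$.
\begin{enumerate}
\item If $q<\infty$, then \eqref{eq:hyp} is $L^q$-approximately controllable in time $T$ if and only if $w=0$ is the only adjoint trajectory whose output vanishes on $(0,T)$.
\item System \eqref{eq:hyp} is $L^q$-exactly controllable in time $T$ if and only if there exists $C>0$ such that every adjoint trajectory satisfies
\begin{equation}\label{eq:obs}
\|w^0\|_{(0,1),q'}\le C\|h\|_{(0,T),q'}.
\end{equation}
\end{enumerate}
\end{proposition}

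\begin{proof}
Let $Eu=y_{[T]}$, where $y$ solves \eqref{eq:diff} with control $u$ and zero initial state. By linearity, the two controllability properties say that $E\colon L^q((0,T),\R^m)\to\Sigma^q$ has dense range and that it is onto, respectively. Taking real and imaginary parts, we need only consider real adjoint trajectories. By \eqref{eq:diff} and \eqref{eq:adj},
\begin{align*}
\int_0^Tu(T-t)\cdot h(t)\,dt
&=\sum_{j=1}^n\int_0^\infty\big(y_j(T-t)w_j(t)-y_j(T-t-\tau_j)w_j(t+\tau_j)\big)\,dt\\
&=\sum_{j=1}^n\int_0^{\tau_j}(Eu)_j(t)\,w_j^0(t)\,dt .
\end{align*}
Thus the operator $O\colon\Sigma^{q'}\to L^{q'}((0,T),\R^m)$, $Ow^0=h(T-\cdot)$, satisfies $O=E'$ if $q<\infty$ and $E=O'$ if $q=\infty$. Both assertions follow from the facts recalled in Section~\ref{sec:notation}.
\end{proof}

In the rest of the paper, $q$ is fixed and $\|\cdot\|_I$ stands for $\|\cdot\|_{I,q'}$.

\section{Upper bound on the observation time}\label{sec:time}

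We show here that the output on $(0,T_*)$ controls the output on any bounded interval.

\begin{proposition}\label{prop:time}
For every $T>T_*$, there exists $C>0$ such that the output of every adjoint trajectory satisfies $\|h\|_{(0,T)}\le C\|h\|_{(0,T_*)}$.
\end{proposition}

\begin{proof}
The shifts $S_jf=f(\cdot+\tau_j)$, acting on functions on $(0,\infty)$, commute. Equation \eqref{eq:adj} reads $(\diag(S_1,\dots,S_n)-K^T)w=0$. Multiplying by the adjugate matrix, we see that the scalar operator $\det(\diag(S_1,\dots,S_n)-K^T)$ annihilates each component of $w$, and hence of $h$. Expanding this determinant gives real numbers $\kappa_J$, depending only on $K$, such that
\[
h(t+T_*)=\sum_{J\subsetneq\{1,\dots,n\}}\kappa_J\,h\Big(t+\sum_{j\in J}\tau_j\Big),\qquad t>0 .
\]
Now apply Lemma~\ref{lem:steps} to $f=|h(\cdot+T_*)|$, with $g=0$ and $\theta=T_*$.
\end{proof}

\section{Controllability criteria}\label{sec:criteria}

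\subsection{Statement of the criteria}

We keep the assumptions on $\Lambda$ and $D$ made in Section~\ref{sec:problems}. For $T=T_*$, and with $q=1$ in the second one, the next two statements are Theorems~5.1 and~5.2 of \cite{CFMS}.

\begin{theorem}\label{th:approx}
Let $q\in[1,\infty)$ and $T\ge T_*$. The following conditions are equivalent:
\begin{enumerate}
\item[\rm(A1)] $\rank[H(p),B]=n$ for all $p\in\CC$;
\item[\rm(A2)] $\min_{g\in\CC^n,\,|g|=1}\big(|g^TH(p)|+|g^TB|\big)>0$ for all $p\in\CC$;
\item[\rm(A3)] $\det\big(H(p)H(p)^*+BB^*\big)>0$ for all $p\in\CC$.
\end{enumerate}
System \eqref{eq:hyp} is $L^q$-approximately controllable in time $T$ if and only if they hold and $\rank[K,B]=n$.
\end{theorem}

\begin{theorem}\label{th:exact}
Let $q\in[1,\infty]$ and $T\ge T_*$. The following conditions are equivalent:
\begin{enumerate}
\item[\rm(E1)] $\rank[Z,B]=n$ for all $Z\in\overline{H(\CC)}$;
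\item[\rm(E2)] $\inf_{p\in\CC}\,\min_{g\in\CC^n,\,|g|=1}\big(|g^TH(p)|+|g^TB|\big)>0$;
\item[\rm(E3)] $\inf_{p\in\CC}\,\det\big(H(p)H(p)^*+BB^*\big)>0$.
\end{enumerate}
System \eqref{eq:hyp} is $L^q$-exactly controllable in time $T$ if and only if they hold.
\end{theorem}

We begin with the equivalences between the listed conditions.

\begin{lemma}\label{lem:equiv}
Conditions {\rm(A1)--(A3)} are equivalent. Conditions {\rm(E1)--(E3)} are equivalent and imply $\rank[K,B]=n$.
\end{lemma}

\begin{proof}
The functions $Z\mapsto\min_{|g|=1}(|g^TZ|+|g^TB|)$ and $Z\mapsto\det(ZZ^*+BB^*)$ are continuous and nonnegative, and they vanish exactly when $\rank[Z,B]<n$. This proves the first assertion. Fix $a>0$ with $e^{a\tau_{\min}}\ge|K|+1$, so that
\begin{equation}\label{eq:right}
|g^TH(p)|\ge|g|,\qquad \Re p\ge a,\quad g\in\CC^n .
\end{equation}
Both functions are then at least $1$ on the closure of $H(\{\Re p\ge a\})$. The closure of $H(\{\Re p\le a\})$ is compact, so (E1)--(E3) are equivalent. Finally, letting $\Re p\to-\infty$ shows that $-K\in\overline{H(\CC)}$.
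\end{proof}

\subsection{Truncated adjoint trajectories}

For $v\colon\R\to\CC^n$ and $p\in\CC$, set
\[
(\cG v)(t)=\begin{pmatrix}\big(v_j(t+\tau_j)\big)_{j=1}^n-K^Tv(t)\\ B^Tv(t)\end{pmatrix},
\qquad
G(p)=\begin{pmatrix}H(p)^T\\ B^T\end{pmatrix}.
\]
Then $\widehat{\cG v}(p)=G(p)\widehat v(p)$ whenever $\widehat v(p)$ converges absolutely, and (A1) says that $G(p)$ is injective for every $p$.

Let $w$ be an adjoint trajectory. For $s\ge0$, define
\[
N(s)=\|w\|_{(s,s+1)},\qquad b_s(t)=\big(\one_{(s-\tau_j,s)}(t)\,w_j(t+\tau_j)\big)_{j=1}^n .
\]
The function $b_s$ vanishes outside $(s-1,s)$ and satisfies $\|b_s\|_\R\le nN(s)$. It is the error created by cutting off $w$ at time $s$: by \eqref{eq:adj},
\begin{equation}\label{eq:cut}
\cG(\one_{(s,\infty)}w)=\begin{pmatrix}b_s\\ \one_{(s,\infty)}h\end{pmatrix}\qquad\text{on }\R .
\end{equation}

We need two estimates on $N$. The first one limits its rates of growth and decay.

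\begin{lemma}\label{lem:growth}
Assume that $\rank[K,B]=n$. There exists $c>0$ such that, for every adjoint trajectory and every $s\ge0$,
\[
N(s+1)\le e^cN(s),\qquad N(s)\le e^c\big(N(s+1)+\|h\|_{(s,s+1)}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:adj}, we have $|w(t)|\le|K|\sum_j|w(t-\tau_j)|$ for $t>1$. By the rank assumption and \eqref{eq:adj}, we also have
\[
|w(t)|\le C\big(|K^Tw(t)|+|h(t)|\big)\le C\sum_{j=1}^n|w(t+\tau_j)|+C|h(t)|,\qquad t>0 .
\]
Apply Lemma~\ref{lem:steps} with $T=\theta=1$, first to $f(t)=|w(s+1+t)|$ and then to $f(t)=|w(s+1-t)|$.
\end{proof}

The second estimate is the three-interval inequality.

\begin{lemma}\label{lem:three}
Assume {\rm(E3)} and let $c>0$. There exist an integer $L\ge4$ and $C>0$ such that, for every adjoint trajectory, every $s\ge L$, and every $\sigma\in[-c,c]$,
\begin{equation}\label{eq:three}
3N(s)\le e^{\sigma L}N(s-L)+e^{-\sigma L}N(s+L)+C\|h\|_{(s-L,s+L)}.
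\end{equation}
\end{lemma}

\begin{proof}
We first construct a left inverse of $\cG$. Let $\alpha>0$ be the infimum in (E3), and choose $\chi\in C^\infty(\R)$ with $\chi(x)=1/x$ for $x\ge\alpha$. For $(\sigma,\theta)\in\R\times\R^n$, let $\widetilde G(\sigma,\theta)$ be the matrix obtained from $G(p)$ by replacing each $e^{p\tau_j}$ with $e^{\sigma\tau_j+i\theta_j}$, and set
\[
P=\widetilde G^*\widetilde G,\qquad \Gamma=\chi(\det P)\,(\Adj P)\,\widetilde G^* .
\]
If $\theta=\xi\tau$ with $\xi\in\R$, and $p=\sigma+i\xi$, then $\widetilde G=G(p)$ and $P$ is the complex conjugate of $H(p)H(p)^*+BB^*$. Hence $\det P\ge\alpha$ at such a point, and
\begin{equation}\label{eq:left}
\Gamma(\sigma,\xi\tau)\,G(\sigma+i\xi)=I_n,\qquad \sigma,\xi\in\R .
\end{equation}
The function $\Gamma$ is smooth on $\R\times\R^n$ and $2\pi$-periodic in each $\theta_j$. Therefore $\Gamma(\sigma,\theta)=\sum_{\ell\in\Z^n}\gamma_\ell(\sigma)e^{i\ell\cdot\theta}$, and integration by parts gives $|\gamma_\ell(\sigma)|\le C(1+|\ell|)^{-n-2}$ for $|\sigma|\le c$. In particular, for some $C_0>0$,
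\begin{equation}\label{eq:sum}
\sum_{\ell\in\Z^n}(1+|\ell\cdot\tau|)\,|\gamma_\ell(\sigma)|\le C_0,\qquad|\sigma|\le c .
\end{equation}
For $|\sigma|\le c$, every compactly supported $v\in L^1(\R,\CC^n)$ satisfies
\begin{equation}\label{eq:inverse}
v(t)=\sum_{\ell\in\Z^n}e^{-\sigma\ell\cdot\tau}\gamma_\ell(\sigma)\,(\cG v)(t+\ell\cdot\tau).
\end{equation}
Indeed, after multiplication by $e^{-\sigma t}$, the series converges absolutely in $L^1(\R)$, and by \eqref{eq:left} both sides have Fourier transform $\xi\mapsto\widehat v(\sigma+i\xi)$.

Now let $L\ge4$ and apply \eqref{eq:inverse} to $v=\one_{(s-L,s+L)}w$, for $t\in(s,s+1)$. By \eqref{eq:cut},
\[
\cG v=\begin{pmatrix}b_{s-L}-b_{s+L}\\ \one_{(s-L,s+L)}h\end{pmatrix}.
\]
The function $b_{s\pm L}$ contributes only to the terms with $|\ell\cdot\tau\mp L|\le2$. For these indices, $e^{-\sigma\ell\cdot\tau}\le e^{2c}e^{\mp\sigma L}$. They also satisfy $|\ell\cdot\tau|\ge L/2$, so that the sum of the corresponding $|\gamma_\ell(\sigma)|$ is at most $2C_0/L$, by \eqref{eq:sum}. The output contributes only to the terms with $|\ell\cdot\tau|\le L+1$. The triangle inequality in $L^{q'}(s,s+1)$ thus gives
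\[
N(s)\le\frac{2nC_0e^{2c}}{L}\Big(e^{\sigma L}N(s-L)+e^{-\sigma L}N(s+L)\Big)+C_0e^{c(L+1)}\|h\|_{(s-L,s+L)} .
\]
Since $C_0$ does not depend on $L$, any integer $L\ge\max(4,6nC_0e^{2c})$ yields \eqref{eq:three}.
\end{proof}

\subsection{Proofs of the criteria}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
We use the first part of Proposition~\ref{prop:dual}.

\emph{Necessity.} Let $g\in\CC^n\setminus\{0\}$. If $G(p)g=0$, then $w(t)=e^{pt}g$ is a nonzero adjoint trajectory with zero output. If $g^T[K,B]=0$, the same is true of $w=\one_{(0,\tau_{\min})}g$.

\emph{Sufficiency.} Assume (A1) and $\rank[K,B]=n$, and let $w$ be an adjoint trajectory with $h=0$ on $(0,T)$. Then $h=0$ on $(0,\infty)$ by Proposition~\ref{prop:time}. Lemma~\ref{lem:growth} gives $\int_k^{k+1}|w|\le N(k)\le e^{ck}N(0)$ for $k\in\N$. Hence $\widehat w(p)$ converges absolutely for $\Re p>c$, is bounded for $\Re p\ge c+1$, and tends to $0$ as $\Re p\to+\infty$. By \eqref{eq:cut} with $s=0$, the linear system
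\begin{equation}\label{eq:W}
G(p)W(p)=\begin{pmatrix}\widehat b_0(p)\\0\end{pmatrix}
\end{equation}
has the solution $W(p)=\widehat w(p)$ for $\Re p>c$. Since $b_0$ is integrable and supported in $[-1,0]$, the function $\widehat b_0$ is entire and bounded on every left half-plane.

The minors of order $n+1$ of the augmented matrix of \eqref{eq:W} are entire and vanish for $\Re p>c$, so they vanish identically. As $G(p)$ has rank $n$, system \eqref{eq:W} has a unique solution $W(p)$ for every $p\in\CC$. Near each point, $W$ is given by Cramer's rule applied to $n$ independent rows. Thus $W$ is entire.

We claim that $W$ is bounded. This is already known for $\Re p\ge c+1$. It also holds on some left half-plane, because $G(p)$ tends to the injective matrix $[-K,B]^T$ as $\Re p\to-\infty$, uniformly in $\Im p$. If the claim is false, there is therefore a sequence $(p_\nu)$ with bounded real parts such that $|W(p_\nu)|\to\infty$. Passing to a subsequence, we may assume that $e^{p_\nu\tau_j}\to\omega_j\ne0$ for each $j$. Then
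\[
H(p_\nu+z)\longrightarrow H_\infty(z)=\diag(\omega_1e^{z\tau_1},\dots,\omega_ne^{z\tau_n})-K,
\]
locally uniformly in $z\in\CC$. The entire function $\det H_\infty$ is nonzero for large real $z$, so it has no zero on some circle $|z|=r>0$. On this circle,
\[
W(p_\nu+z)=\big(H(p_\nu+z)^T\big)^{-1}\,\widehat b_0(p_\nu+z)
\]
is bounded uniformly for large $\nu$. The maximum modulus principle then bounds $W(p_\nu)$, a contradiction.

By Liouville's theorem, $W$ is constant, and its limit as $\Re p\to+\infty$ is $0$. Hence $\widehat w=0$ on the line $\Re p=c+1$, and $w=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By Proposition~\ref{prop:dual} and Lemma~\ref{lem:equiv}, we must show that \eqref{eq:obs} implies (E2), and that (E3) implies \eqref{eq:obs}.

\emph{Necessity.} Assume \eqref{eq:obs}. Let $p\in\CC$ and $g\in\CC^n$ with $|g|=1$, and write $e_p(t)=e^{pt}$ for $t>0$. In view of \eqref{eq:right}, we may suppose that $\Re p\le a$. Let $w$ be the adjoint trajectory with $w_j=e_pg_j$ on $(0,\tau_j)$ for each $j$. The difference $v=w-e_pg$ satisfies $v_j=0$ on $(0,\tau_j)$ and
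\[
v_j(t+\tau_j)=(K^Tv(t))_j-e_p(t)\,(H(p)^Tg)_j,\qquad t>0 .
\]
Lemma~\ref{lem:steps} gives $\|v\|_{(0,T)}\le C|g^TH(p)|\,\|e_p\|_{(0,T)}$. Since $h=B^Tv+e_pB^Tg$, we deduce from \eqref{eq:obs} that
\[
\|e_p\|_{(0,\tau_{\min})}\le\|w^0\|_{(0,1)}\le C\big(|g^TH(p)|+|g^TB|\big)\|e_p\|_{(0,T)},
\]
with $C$ independent of $p$ and $g$. Covering $(0,T)$ by intervals of length $\tau_{\min}$ shows that $\|e_p\|_{(0,T)}\le\lceil T/\tau_{\min}\rceil e^{aT}\|e_p\|_{(0,\tau_{\min})}$. This proves (E2).

\emph{Sufficiency.} Assume (E3), so that $\rank[K,B]=n$. Take $c$ from Lemma~\ref{lem:growth}, and then $L$ from Lemma~\ref{lem:three}. Suppose that \eqref{eq:obs} fails. Since $\|w^0\|_{(0,1)}\le N(0)$, there are adjoint trajectories $w_\nu$ with $N_\nu(0)=1$ and $\|h_\nu\|_{(0,T)}\to0$. By Proposition~\ref{prop:time}, $\|h_\nu\|_I\to0$ for every bounded interval $I$. Set
\[
\mu_k=\limsup_{\nu\to\infty}N_\nu(kL),\qquad k\in\N .
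\]
We have $\mu_0=1$, and $L$ applications of Lemma~\ref{lem:growth} give $\mu_{k+1}\le e^{cL}\mu_k$ and $\mu_k\le e^{cL}\mu_{k+1}$. Thus every $\mu_k$ is finite and positive, and
\begin{equation}\label{eq:ratio}
\rho_k:=\frac{\mu_{k+1}}{\mu_k}\in[e^{-cL},e^{cL}],\qquad k\in\N .
\end{equation}
Given $k$, choose $\sigma\in[-c,c]$ with $e^{\sigma L}=\rho_k$. Apply \eqref{eq:three} to $w_\nu$ at $s=(k+1)L$ and take the upper limit as $\nu\to\infty$. We obtain
\[
3\mu_{k+1}\le\rho_k\mu_k+\frac{\mu_{k+2}}{\rho_k}=\mu_{k+1}\Big(1+\frac{\rho_{k+1}}{\rho_k}\Big).
\]
Hence $\rho_{k+1}\ge2\rho_k$ for every $k\in\N$, which contradicts \eqref{eq:ratio}.
\end{proof}

\end{document}
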